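# The Query Cost of a Fuser: Finite Sample Guarantees When Estimators and Fuser Share One Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Several function estimators are computed from one iid sample, and a fuser is trained on their outputs on the same sample. Rao (2000) asserted that such a fuser inherits the guarantee of the empirical best estimator if its class has the isolation property and a small cover size. We show that these conditions are insufficient, and we identify the missing quantity. It is the *query cost* of a fuser: the cost of estimating its value from a random subset of its inputs, where each estimator is priced by its complexity. For an arbitrary fuser class we match the best fuser in the class, with an excess error given by the query cost and the usual cover term. Conversely, for estimators of bounded information, the query cost of every continuous fuser with values in $[1/3,2/3]$ is unavoidable up to a logarithmic factor. For linear fusers we determine the optimal excess error up to absolute constants, for every set of bounded weights with the isolation property. As a special case, the sum of failure probabilities in Rao's guarantee is replaced by the single term of the best class.

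**Index terms:** Function estimation, fusion, aggregation, data reuse, query complexity, minimax bounds

## 1 Introduction

When examples are expensive, the available estimators have often been trained on all of them. A rule that combines these estimators must then judge them on data they have already seen. Combining predictors has a long history [3, 20], and the usual protection against overfitting is to hold out data or to retrain. We ask what can be guaranteed when neither is possible.

An unknown function $f:\mathbb R^d\to[0,1]$ is observed at iid points $\mathcal X=(X_1,\dots,X_l)$ with unknown distribution $P$. Estimators $\hat f=(\hat f_1,\dots,\hat f_N)$, with values in $[0,1]$, are computed from this sample. A *fuser* is a function $g:[0,1]^N\to[0,1]$. Its expected and empirical errors are
$$I(g)=\int (g(\hat f(x))-f(x))^2\,dP(x),\qquad \hat I(g)=\frac1l\sum_{j=1}^l(g(\hat f(X_j))-f(X_j))^2 .$$
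A *fusion rule* sees only the pairs $(\hat f(X_j),f(X_j))$ and returns a fuser $\hat g$. We write $y_i$ for the $i$th projection, so $I(y_i)$ is the error of $\hat f_i$. A fuser class has the *isolation property* if it contains all the projections. As in [14], measurability and the existence of minimizers are assumed.

Rao [14] lets $\hat f_i$ minimize empirical error over a class $\mathcal F_i$. Let $I^*$ be the least expected error in $\bigcup_i\mathcal F_i$, and put
$$\delta_i=4\,\mathcal N(\epsilon/64,\mathcal F_i)\,e^{-l\epsilon^2/512},\tag{1.1}$$
where $\mathcal N$ denotes cover size. His main theorem concerns a fuser class with the isolation property whose cover size is at most the sum of those of the $\mathcal F_i$. It states that the empirical best fuser has error above $I^*+\epsilon$ with probability at most $\sum_i\delta_i$. The proof covers the fused functions for a single value of $\hat f$, although $\hat f$ varies with the sample. Section 6 shows that the statement itself fails.

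We obtain the following results.

1. For every fuser class, an explicit rule competes with the best *fuser*, which under isolation is at least as good as the best estimator. The price of reusing the sample is the query cost $\Lambda$ (Theorem 2.1). The estimators may be randomized and need not minimize anything.
2. For the class of projections, $\sum_i\delta_i$ improves to $\delta_k/2$, where $\mathcal F_k$ is the best class (Corollary 2.1).
3. For estimators of bounded information, no rule can avoid the price $\Lambda(g)$, up to a logarithm. This holds separately for each continuous fuser $g$ with values in $[1/3,2/3]$ (Theorem 3.1).
4. For linear fusers the logarithm disappears (Theorem 5.1). Suppose each estimator is chosen from $e^D$ functions, with $2\ln(20Nl)\le D\le l$. Matching the best estimator, the best convex combination, or the best bounded linear combination then costs, respectively, the order of
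$$D/l,\qquad \min\{ND/l,\sqrt{D/l}\},\qquad \min\{ND/l,1\}.$$

We now describe the closest work. For estimators independent of the sample, the optimal rates of aggregation are due to Tsybakov [19]. Our rule is the $Q$-aggregation rule of Audibert [2] and Rigollet [15], analyzed for random design in [9, 12]. Applying fixed-dictionary bounds uniformly over $\mathcal F_1\times\dots\times\mathcal F_N$ charges every fuser the sum of all $N$ complexities. Bounds for compositions of classes, such as [1], also add up the complexities of the inputs. Optimal rates with a shared sample are known for projection and affine estimators in fixed design [10, 4, 13]. There, under mild conditions, reuse does not change the rates of model selection or convex aggregation. In our setting it does.

Replacing a convex combination by a random sparse one is Maurey's method. It underlies the bounds of [17, 8, 6, 16], and our upper bounds for projections and linear fusers adapt these known techniques. We also use offset symmetrization [11], a Rényi change of measure [7], and the likelihood encoder [18]. The duality in Section 3 is in the spirit of that between approximate degree and bounded indistinguishability [5]. To our knowledge, the query cost, the guarantee for arbitrary fusers, and the lower bounds are new.

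Section 2 proves the general guarantee and Section 3 its converse. Sections 4 and 5 treat feedforward networks and linear combinations. Section 6 gives two examples with empirical error minimizers.

## 2 Fused System Versus Best Fuser

Let $\mathcal N(\eta,\mathcal H)$ be the least number of $L_1$-balls of radius $\eta$, centered in $\mathcal H$, that suffices to cover $\mathcal H$ under every finitely supported distribution. It is at most the supremum-norm cover size $\mathcal N_\infty(\eta,\mathcal H)$, so both kinds of estimator classes in [14] are included.

Each estimator has a price $\rho_i\ge0$. We write $\rho(A)=\sum_{i\in A}\rho_i$ for $A\subseteq[N]=\{1,\dots,N\}$. Each function $u$ of the $N$ outputs has a cost $\kappa(u)$, defined in either of two ways.

**Definition 2.1.**

(a) In the *cover model*, $\hat f_i$ always belongs to a fixed class $\mathcal F_i$. With $u\circ\mathcal F=\{u(f_1,\dots,f_N):f_i\in\mathcal F_i\}$, put
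$$\kappa(u)=\inf_{\eta>0}\Big\{\frac1l\ln\mathcal N(\eta,u\circ\mathcal F)+\frac\eta3\Big\}.$$
We require $\rho_i\ge\kappa(y_i)$.

(b) In the *information model*, the estimators may be jointly randomized. For each $A\subseteq[N]$ there is a distribution $\pi_A$ such that $(\mathcal X,\hat f_A)$ has a density $\Gamma_A$ with respect to $P^l\otimes\pi_A$, and
$$\int\Gamma_A^2\,d(P^l\otimes\pi_A)\le e^{l\rho(A)}.$$
Put $\kappa(u)=\rho(A_u)$, where $A_u$ is the set of coordinates on which $u$ depends.

Estimators chosen in any manner from finite classes satisfy both models with $\rho_i=l^{-1}\ln|\mathcal F_i|$. For (b), take $\pi_A$ uniform, so that $\Gamma_A\le e^{l\rho(A)}$. In both models,
$$\kappa(u)\le L\rho(A_u)\quad\text{if $u$ is $L$-Lipschitz in each coordinate and }L\ge1.\tag{2.1}$$
For (a), this holds because a product of $\eta_i$-covers gives a cover of radius $L\sum_{i\in A_u}\eta_i$.

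**Definition 2.2.** An *approximant* is a random function $U:[0,1]^N\to\mathbb J=[-\frac12,\frac32]$ with finitely many possible realizations. Its error for a fuser $g$ is
$$e(U,g)=\sup_y\big\{|EU(y)-g(y)|+E(U(y)-g(y))^2\big\}.$$
The *query cost* of $g$ is
$$\Lambda(g)=\inf_U\{E\kappa(U)+e(U,g)\}.$$
For a fixed distribution $\Pi$ on countably many functions into $\mathbb J$, define $\Lambda_\Pi(g)$ by adding $l^{-1}\mathrm{KL}(U\|\Pi)$ inside this infimum.

Informally, we draw a set of estimators, pay for them, and guess $g(y)$ from their outputs alone. We are then charged the bias and the mean square error of the guess.

The expression in the supremum equals $\max_{s=\pm1/2}E(U(y)-g(y)-s)^2-\frac14$, so clipping a real-valued $U$ to $\mathbb J$ does not increase $e$. Also,
$$|e(U,g)-e(U,g')|\le4\|g-g'\|_\infty.\tag{2.2}$$

Given a fuser class $\mathcal G$ and a penalty $p:\mathcal G\to[0,\infty)$, let $\theta$ minimize
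$$Q(\theta)=\sum_{g,g'}\theta_g\theta_{g'}\,\hat I\Big(\frac{g+g'}2\Big)+\sum_g\theta_g\,p(g)$$
over finitely supported distributions on $\mathcal G$. The rule returns $\hat g=\sum_g\theta_g\,g$. For finite $\mathcal G$ this is a convex quadratic program. For convex $\mathcal G$ and $p=0$, a point mass at an empirical error minimizer is optimal, so we recover Rao's fuser.

**Theorem 2.1.** *In either model, for every $P$, $f$, $\mathcal G$ and $0<\delta<1$, each of the following holds with probability at least $1-\delta$.*

*(i) If $p\ge72\Lambda_\Pi$ on $\mathcal G$, then*
$$I(\hat g)\le\inf_{g\in\mathcal G}\Big\{I(g)+\frac32p(g)\Big\}+\frac{36\ln(1/\delta)}l .$$

*(ii) If $p=0$, so that the rule needs no knowledge of the estimators' classes, then for any fixed $\eta>0$,*
$$I(\hat g)\le\inf_{g\in\mathcal G}I(g)+108\Big[\sup_{g\in\mathcal G}\Lambda(g)+\frac{\ln\mathcal N_\infty(\eta,\mathcal G)}l+4\eta\Big]+\frac{36\ln(1/\delta)}l .$$

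**Proof:** For $a,b,c\in\mathbb J$ and $t\in[0,1]$, define
$$\varphi=(b-c)(a+c-2t),\qquad z=\varphi+\tfrac12(b-c)^2=2\Big[\Big(\frac{a+b}2-t\Big)^2-\Big(\frac{a+c}2-t\Big)^2\Big].$$
In each of $a,b,c$ separately, both are polynomials of degree at most two. Their quadratic coefficients are at most $1$, and their derivatives at most $5$, in absolute value.

For functions $u_1,u_2,u_3$, substitute $(a,b,c,t)=(u_1(\hat f(x)),u_2(\hat f(x)),u_3(\hat f(x)),f(x))$ and put
$$\Phi(u_1,u_2,u_3)=P\varphi-P_lz,$$
where $P_l$ is the sample mean. Lemma A.1 of the Appendix gives
$$E\exp\Big\{\frac l{36}\Phi(u_1,u_2,u_3)-l\sum_{\nu=1}^3\kappa(u_\nu)\Big\}\le1 .$$
Average this over $\Pi^{\otimes3}$ and apply Markov's inequality. Then apply the entropy inequality $E_\mu h\le \mathrm{KL}(\mu\|\pi)+\ln E_\pi e^h$. With probability at least $1-\delta$, all independent approximants $U_1,U_2,U_3$ simultaneously satisfy
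$$E_U\Phi(U_1,U_2,U_3)\le36\sum_\nu\Big[E\kappa(U_\nu)+\frac{\mathrm{KL}(U_\nu\|\Pi)}l\Big]+r,\qquad r=\frac{36\ln(1/\delta)}l .$$

Now replace fusers $g_1,g_2,g_3$ by $U_1,U_2,U_3$ one at a time. By independence and the quadratic expansion, the $\nu$th replacement changes the mean of each of $\varphi$ and $z$ by at most $5e(U_\nu,g_\nu)$, at every $x$. Hence
$$\Phi(g_1,g_2,g_3)\le E_U\Phi(U_1,U_2,U_3)+10\sum_\nu e(U_\nu,g_\nu).$$
Taking infima over the approximants gives, on the same event and for all fusers,
$$\Phi(g_1,g_2,g_3)\le36\sum_\nu\Lambda_\Pi(g_\nu)+r.\tag{2.3}$$

Fix $g\in\mathcal G$. Let $E_\theta$ denote the average over independent $g_1,g_2\sim\theta$, and let $\bar p=E_\theta\,p(g_1)$. The derivative of $Q$ at $\theta$ toward the point mass at $g$ is nonnegative. This says that
$$E_\theta P_lz(g_1,g_2,g)\le p(g)-\bar p .$$
Since $\varphi$ is affine in each of $a$ and $b$, we also have $E_\theta P\varphi(g_1,g_2,g)=I(\hat g)-I(g)$. By (2.3),
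$$I(\hat g)-I(g)\le E_\theta\Phi(g_1,g_2,g)+p(g)-\bar p\le\Big(\bar p+\frac{p(g)}2+r\Big)+p(g)-\bar p .$$
This proves (i).

For (ii), take a minimal supremum-norm $\eta$-cover of $\mathcal G$. For each center, choose an approximant within $\gamma$ of the infimum defining $\Lambda$. Let $\Pi$ be the uniform mixture of their laws. Each law has divergence at most $\ln\mathcal N_\infty(\eta,\mathcal G)$ from $\Pi$. By (2.2), $\Lambda_\Pi$ is bounded on $\mathcal G$ by $\gamma$ plus the bracket in (ii). A constant penalty does not change the minimizers of $Q$, so (i) applies. Let $\gamma\to0$. $\square$

We now specialize to the question studied in [14].

**Corollary 2.1.** *Let $\mathcal G=\{y_1,\dots,y_N\}$ and $p(y_i)=72(\rho_i+l^{-1}\ln N)$. With probability at least $1-\delta$,*
$$I(\hat g)\le\min_i\{I(y_i)+108\rho_i\}+\frac{36\ln(N^3/\delta)}l.\tag{2.4}$$
*Suppose further that $\hat f_i$ minimizes empirical error over $\mathcal F_i$, that $\rho_i=\kappa(y_i)$ in the cover model, and that $\mathcal F_k$ attains $I^*$. If $\epsilon\le\frac12$ and $\sum_i\delta_i<1$ in (1.1), then*
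$$\Pr[I(\hat g)-I^*>\epsilon]\le\delta_k/2 .$$

**Proof:** For (2.4), apply Theorem 2.1(i) with $\Pi$ uniform on $\mathcal G$ and deterministic approximants.

Write $\mathcal N_i=\mathcal N(\epsilon/64,\mathcal F_i)$, $\Sigma=\sum_i\mathcal N_i$ and $x=l\epsilon^2/512$. We have $108\rho_k\le108\,l^{-1}\ln\mathcal N_k+9\epsilon/16$. Thus (2.4) gives $I(\hat g)\le I(y_k)+13\epsilon/16$, except with probability
$$(N\mathcal N_k)^3e^{-l\epsilon/144}\le\Sigma^6e^{-7x}\le e^{-x}.$$
Here we used $\epsilon\le\frac12$ and $\Sigma e^{-x}<1$. By Lemma A.2, $I(y_k)\le I^*+3\epsilon/16$, except with probability $\mathcal N_ke^{-x}$. Finally, $(\mathcal N_k+1)e^{-x}\le\delta_k/2$. $\square$

## 3 Necessity of the Query Cost

We work in the information model. We add one estimator $\hat f_0$, which is a fixed function and has price zero. The result below applies to each fuser individually.

**Theorem 3.1.** *Fix $l$, prices $\rho_1,\dots,\rho_N$, and a continuous $g:[0,1]^N\to[\frac13,\frac23]$ with $\Lambda=\Lambda(g)>0$. Put $n=\lceil\log_2(1/\Lambda)\rceil$. For every fusion rule, possibly randomized, there are $P$, $f$ and estimators with these prices such that, with probability at least $1/3$,*
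$$I(\hat g)\ge\min\{I(g),I(y_0)\}+\frac{\Lambda}{1000\,n}.$$

**Proof:** The constant approximant $\frac12$ shows that $\Lambda<\frac14$. We may assume that $\hat g$ takes values in $[0,1]$, since clipping does not increase its error.

*Step 1: a distribution on which $g$ beats every cheap subset of inputs.* Choose a finite product grid such that rounding $y$ coordinatewise changes $g(y)$ by at most $\Lambda/16$. Consider the following game. The maximizer chooses a grid point $y$ and $s=\pm\frac16$. The minimizer chooses $A\subseteq[N]$ and a $[0,1]$-valued function $u$ of $y_A$. The payoff is
$$(u(y_A)-g(y)-s)^2-s^2+\rho(A).$$

A finite mixture $U$ of the minimizer's strategies becomes an approximant when composed with the rounding. As in (2.2), passing from the grid to the whole cube adds at most $\Lambda/4$ to its error. So $E\rho(A)$ plus its error on the grid is at least $3\Lambda/4$. The best reply to $U$ therefore earns
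$$E\rho(A)+\max_y\Big\{E(U(y)-g(y))^2+\tfrac13|EU(y)-g(y)|\Big\}\ge\Lambda/4 .$$
The maximizer has finitely many strategies and the payoffs are bounded. By the minimax theorem, some distribution of $(Y,s)$ earns at least $\Lambda/4$ against every $(A,u)$. Put
$$R=g(Y)+s\in[\tfrac16,\tfrac56],\qquad m_A=E[R\mid Y_A],\qquad \Delta(A)=E(R-m_A)^2-E(R-g(Y))^2 .$$
Then $\Delta(A)+\rho(A)\ge\Lambda/4$ for all $A$, and $\Delta(\emptyset)\le\frac19-\frac1{36}=\frac1{12}$.

*Step 2: choosing a scale.* Let $\psi(K)=\min_A\{\Delta(A)+K\rho(A)\}$, and let $A_j$ attain $\psi(2^j)$. Using $A_j$ at $K=2^{j-1}$ gives $\psi(2^{j-1})\le\frac12[\Delta(A_j)+\psi(2^j)]$. Multiplying by $2^{1-j}$ and telescoping,
$$\sum_{j=1}^n2^{-j}\Delta(A_j)\ge\psi(1)-2^{-n}\psi(2^n)\ge\frac\Lambda4-\frac\Lambda{12}=\frac\Lambda6 .$$
Hence some $K=2^j$ and $A=A_j$ satisfy
$$\Delta(A)\ge\frac{K\Lambda}{6n}.\tag{3.1}$$
By the minimality of $A$, every $B\subseteq[N]$ satisfies
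$$E(m_{A\cup B}-m_A)^2=\Delta(A)-\Delta(A\cup B)\le K\rho(B).\tag{3.2}$$

*Step 3: two conflicting distributions.* We define laws $P^+$ and $P^-$ of $(V,Y_0,Y,T)$. Let $\alpha=1/(17K)$.

- With probability $1-\alpha$, set $V=*$, $Y=y^\circ$ and $Y_0=T=g(y^\circ)$, for a fixed grid point $y^\circ$.
- With probability $\alpha$, draw $Y$ as in Step 1 and set $V=Y_A$, $Y_0=m_A$. Draw $T\in\{0,1\}$ with conditional mean $m_{[N]}$ under $P^+$, and $m_A-\frac18(m_{[N]}-m_A)$ under $P^-$.

The last mean lies in $[\frac1{12},\frac{11}{12}]$. The law of $(V,T)$ is the same under $P^+$ and $P^-$, and so is that of $(Y_0,Y)$.

Let $\chi_B^2$ be the chi-square divergence of $P^+$ from $P^-$ on $(V,Y_B,T)$. For Bernoulli laws with means $q$ and $q'$, this divergence is $(q-q')^2/(q'(1-q'))$. So (3.2) gives
$$\chi^2_B\le\alpha\cdot\frac{81}{64}\cdot\frac{144}{11}\cdot K\rho(B)\le\rho(B).\tag{3.3}$$

For a function $u$ of $(Y_0,Y)$, let $D^\pm(u)=E^\pm(u-T)^2-E^\pm(Y_0-T)^2$. On expanding the squares, the cross terms cancel in
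$$D^+(u)+8D^-(u)=9E(u-Y_0)^2\ge0 .$$
Also $D^+(g)=-\alpha\Delta(A)\le-\Lambda/(102n)$ by (3.1). Thus every $u$ satisfies at least one of
$$D^+(u)-D^+(g)\ge\frac\Lambda{918n},\qquad D^-(u)\ge\frac\Lambda{918n}.\tag{3.4}$$
If the rule is given $l$ independent draws of $(Y_0,Y,T)$ from $P^+$, its output satisfies one of these two inequalities with probability at least $\frac12$.

*Step 4: realization by estimators.* Suppose it is the first inequality. Take $X=(V,Y_0,Y,T)\sim P^+$, let $f(X)=T$, and let the estimators be the fixed coordinate functions. The claim follows.

Suppose it is the second. Take $X=(Z,V,T)$, where $Z$ is uniform on $[M]$ and independent of $(V,T)$. Let $f(X)=T$ and $\hat f_0(X)=Y_0$, which is a function of $V$. At each point $(z,v,t)$ of this finite domain, independently, draw the values of $\hat f_1,\dots,\hat f_N$ from $P^-(Y\in\cdot\mid v,t)$. There is one exception: if the sampled indices $Z_1,\dots,Z_l$ are distinct, use $P^+(Y\in\cdot\mid v,t)$ at the $l$ sample points.

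Let $\pi_B$ be the law of $\hat f_B$ without the exception. If indices repeat, then $\Gamma_B=1$. Otherwise $\Gamma_B$ is a product of $l$ conditional likelihood ratios. Under $P^l\otimes\pi_B$, given the indices, these ratios are independent with second moment $1+\chi_B^2$. By (3.3),
$$\int\Gamma_B^2\,d(P^l\otimes\pi_B)\le(1+\chi_B^2)^l\le e^{l\rho(B)},$$
so the estimators have the required prices.

As $M\to\infty$, the law of the data seen by the rule tends in total variation to that of $l$ draws from $P^+$. The exception affects at most $l$ indices. By the law of large numbers, the distribution of $(\hat f_0(X),\hat f(X),f(X))$ given the estimators tends in probability to that of $(Y_0,Y,T)$ under $P^-$. The support is finite, so $I(u)-I(y_0)\to D^-(u)$ uniformly over $[0,1]$-valued $u$. A sufficiently large $M$ gives the claim. $\square$

Let $\mathcal G$ be a finite class of such fusers, and let $\Lambda^*=\max_{g\in\mathcal G}\Lambda(g)$. Consider the least excess error over $\mathcal G\cup\{y_0\}$ that can be guaranteed with probability $3/4$. By Theorems 2.1 and 3.1, it lies between
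$$c\,\frac{\Lambda^*}{\ln(1/\Lambda^*)}\qquad\text{and}\qquad C\Big(\Lambda^*+\frac{\ln(2|\mathcal G|)}l\Big),$$
with absolute constants $c,C$. The second term in the upper bound is the one that also arises with a fresh sample.

The restriction on the range is a matter of scale. Rescaling and clipping approximants shows that $\Lambda((1+g)/3)\ge\Lambda(g)/9$ for any fuser $g$.

## 4 Feedforward Networks

The query cost separates smooth networks with small weights from fusers that a single input can reverse. For $w\in\mathbb R^N$, define
$$\lambda(w)=\sum_{i=1}^N\min\{|w_i|\sqrt{\rho_i},\ \rho_i\}.$$

**Proposition 4.1.**

*(i) Let $g(y)=a_0+\sum_{j=1}^ha_j\sigma(b_j^Ty+t_j)$ be a fuser, where $|\sigma'|,|\sigma''|\le1$. Suppose that $\sum_{j\ge1}|a_j|\le a$ with $a\ge1$, that $|b_{ji}|\le\beta_i\le1$, and that $0<\rho_i\le1$. Then in either model, for every $h$,*
$$\Lambda(g)\le3a^2\lambda(\beta).$$

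*(ii) Suppose that for each $i$, a fuser $g$ takes the values $0$ and $1$ at two points differing only in coordinate $i$. Then in the information model,*
$$\min\{\tfrac18,\tfrac12\rho([N])\}\le\Lambda(g)\le\rho([N]).$$

**Proof:** (i) Independently keep input $i$ with probability $q_i=\min\{1,\beta_i/\sqrt{\rho_i}\}$. Multiply the kept inputs by $1/q_i$, set the others to zero, and evaluate the network.

The argument of each hidden node is unbiased, with variance at most $\sum_{0<q_i<1}\beta_i^2/q_i\le\lambda(\beta)$. By Taylor's theorem the output has bias at most $a\lambda(\beta)/2$. By Minkowski's inequality its mean square error is at most $a^2\lambda(\beta)$. Clip the output to $\mathbb J$. Each realization is $a$-Lipschitz in each coordinate, so (2.1) gives $E\kappa(U)\le a\sum_iq_i\rho_i=a\lambda(\beta)$.

(ii) A realization that ignores coordinate $i$ has total square error at least $\frac12$ at the two points. Hence $e(U,g)\ge\frac14\Pr[i\notin A_U]$. If $e(U,g)<\frac18$, every coordinate is used with probability above $\frac12$, which proves the lower bound. For the upper bound take $U=g$. $\square$

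Part (ii) applies to the maximum, to the median of an odd number of inputs, and to the piecewise linear unit $\min\{1,\sum_iy_i\}$. Adding one such fuser to a class hardly changes its cover size, yet brings in the sum of all the prices.

## 5 Linear Combinations

For $w\in[-1,1]^N$, let $g_w(y)=\frac12+\sum_iw_i(y_i-\frac12)$. For convex weights this is $w^Ty$. The error $I(g_w)$ is defined even when $g_w$ leaves $[0,1]$. Throughout this section,
$$2\ln(20Nl)/l\le\rho_i\le1 .$$
The left inequality can be arranged by increasing the prices.

**Theorem 5.1.**

*(i) In either model, there is one fusion rule such that, with probability at least $1-\delta$,*
$$I(\hat g)\le\inf_{w\in[-1,1]^N}\{I(g_w)+540\lambda(w)\}+\frac{108+36\ln(1/\delta)}l .$$
*If $W$ is a compact convex subset of the unit $\ell_1$-ball, least squares over $\{g_w:w\in W\}$ satisfies the same bound with the infimum replaced by $\inf_WI(g_w)+540\sup_W\lambda(w)$.*

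*(ii) Let $N\ge2$ and $w\in[-1,1]^N$. For every fusion rule there are $P$, $f$, classes with $|\mathcal F_i|\le e^{l\rho_i}$, and deterministic estimators $\hat f_i\in\mathcal F_i$ such that, with probability at least $1/3$,*
$$I(\hat g)\ge\min\{I(g_w),I(y_1),\dots,I(y_N)\}+\frac{\min\{1,\lambda(w)\}}{300}.$$

**Proof:** (i) Let $n_i=\lceil\rho_i^{-1/2}\rceil\le l$, so that $\sqrt{\rho_i}/2\le1/n_i\le\sqrt{\rho_i}$. Round each $w_i$, independently and without bias, to an adjacent multiple $\tilde w_i$ of $1/n_i$. Then $\operatorname{Var}\tilde w_i\le\min\{|w_i|/n_i,1/n_i^2\}$ and $\Pr[\tilde w_i\ne0]\le\min\{1,n_i|w_i|\}$. Consequently
$$Eg_{\tilde w}=g_w,\qquad E(g_{\tilde w}-g_w)^2\le\lambda(w)/4,\qquad E\rho(\operatorname{supp}\tilde w)\le2\lambda(w).\tag{5.1}$$

Give each lattice point $v\in[-1,1]^N$ a mass $\Pi(v)$ proportional to $\prod_{i:v_i\ne0}(2Nn_i)^{-1}$. The normalizing constant is $(1+1/N)^N\le e$. Hence $\ln(1/\Pi(v))\le1+l\rho(\operatorname{supp}v)$.

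Let $\mathcal G$ consist of the lattice functions $g_v$ clipped to $[0,1]$, with the prior $\Pi$. By (2.1), Theorem 2.1(i) applies with $p(v)=72(2\rho(\operatorname{supp}v)+1/l)$. Clipping does not increase $I$. Averaging the resulting bound over $v=\tilde w$ and using (5.1) proves the first claim.

For the second claim, $g_w$ is a fuser when $\|w\|_1\le1$. Use the approximant $g_{\tilde w}$ clipped to $\mathbb J$, with $\Pi$ placed on these clipped functions. By (5.1), $\Lambda_\Pi(g_w)\le5\lambda(w)+1/l$. Apply Theorem 2.1(i) with a constant penalty.

(ii) Choose a coordinate $k$ that contributes least to $\lambda(w)$, and set $\hat f_k\equiv\frac12$. Below, $i$ ranges over the other coordinates. Their total contribution is $\lambda'\ge\lambda(w)/2$. Put
$$\mu=\min\{1,\lambda'\},\qquad\gamma=\frac1{4\max\{1,\lambda'\}},\qquad b_i=\gamma\min\{|w_i|,\sqrt{\rho_i}\},\qquad\tau_i=\frac{\sqrt{\rho_i}}4 .$$
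Let $S$ and the $\zeta_i$ be independent signs. The sign $S$ is uniform, and $\zeta_i$ has mean $\pm\tau_i$ under $P^\pm$. Set
$$T=\tfrac12(1+S),\qquad Y_i=\tfrac12\big(1+(b_i/w_i)S\zeta_i\big),\qquad Y_k=\tfrac12,$$
with $0/0=0$. Define $D^\pm(u)=E^\pm(u(Y)-T)^2-\frac14$.

The law of $(Y,S)$ under $P^-$ is that of $(Y,-S)$ under $P^+$. Therefore $D^+(u)+D^-(u)\ge0$ for all $u$. Since $\sum b_i\tau_i=\gamma\lambda'/4$ and $\sum b_i^2\le\gamma^2\lambda'$,
$$-D^+(g_w)=\frac12\sum b_i\tau_i-\frac14E^+\Big(\sum b_i\zeta_i\Big)^2\ge\frac\mu{32}-\frac\mu{64}-\frac\mu{1024}\ge\frac\mu{70}.$$
Thus every $u$ satisfies $D^+(u)-D^+(g_w)\ge\mu/140$ or $D^-(u)\ge\mu/140$. On data from $P^+$, the rule's output satisfies one of these with probability at least $\frac12$. If it is the first, take $X=(S,\zeta)\sim P^+$ and singleton classes.

Otherwise take $X=(Z,S)$, with $Z$ uniform on $[M]$, and $f(X)=T$. For each $i$, draw $K_i=\lfloor e^{l\rho_i}\rfloor$ independent tables $\zeta_i:[M]\to\{\pm1\}$, whose entries are iid with mean $-\tau_i$. Through the formula for $Y_i$, these tables define $\mathcal F_i$. Independently for each $i$, select a table with probability proportional to
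$$\prod_{j=1}^l\frac{P^+(\zeta_i(Z_j))}{P^-(\zeta_i(Z_j))}.$$

The chi-square divergence for one entry is $4\tau_i^2/(1-\tau_i^2)\le\rho_i/2$. Given distinct $Z_j$, apply Lemma A.3 to the entries at the sampled indices. The law of the selected entries is within
$$\sum_ie^{l\rho_i/2}/K_i\le\sum_i2e^{-l\rho_i/2}\le\tfrac1{10}$$
in total variation of their law under $P^+$.

As $M\to\infty$, the indices are distinct with probability tending to one. Moreover, for each of the finitely many choices of tables, the distribution of $(\hat f(X),f(X))$ tends in probability to that of $(Y,T)$ under $P^-$. For large $M$ we therefore have $I(\hat g)-I(y_k)\ge\mu/150$ with probability at least $1/3$. By averaging, the same holds for some fixed value of the tables and of the seeds used in the selection. This makes the estimators deterministic. $\square$

Consequently, for $N\ge2$ and every $W\subseteq[-1,1]^N$ containing the unit vectors, the optimal excess error over $\{g_w:w\in W\}$ is of order
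$$\min\Big\{1,\ \sup_{w\in W}\lambda(w)\Big\}.$$
The cap at $1$ comes from the constant fuser $\frac12$. Equal prices give the three rates in the Introduction.

The cover size of $W$ does not appear. With equal prices, matching the $N$ estimators and their plain average is as hard, up to constants, as matching every convex combination.

## 6 Examples with Empirical Error Minimizers

Both examples lie exactly within the formulation of [14] and do not depend on how ties are broken.

**Proposition 6.1.** *For each $l\ge2$, there is an instance satisfying the isolation and cover size conditions of [14] in which the empirical best fuser has error $I^*+\frac14$ with probability at least $1-1/(2l)$. At $\epsilon=\frac15$, these instances have $\sum_i\delta_i\to0$ as $l\to\infty$.*

**Proof:** Let $m=l^3$ and $N=m+1$. Let $P$ be uniform on $[m]\times\{1,2\}$, and let $f\equiv1$. For $i\le m$, the class $\mathcal F_i$ consists of the indicators of the two points $(i,1)$ and $(i,2)$. Let $\mathcal F_N=\{\frac12\}$, so that $I^*=\frac14$. The fuser class consists of the projections and $g(y)=\min\{1,y_1+\dots+y_m\}$.

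At radii below $1$, the estimators' cover sizes sum to $2m+1$, while the fuser class has $m+2$ elements. At larger radii the cover condition is trivial.

With probability at least $1-1/(2l)$, the sample points have distinct first coordinates. Each sample point is then selected by its estimator, so $g$ is the only fuser with zero empirical error. Exactly one point of each pair is selected, so $I(g)=\frac12$. Finally, $\sum_i\delta_i=4(2l^3+1)e^{-l/12800}$. $\square$

The next example shows that the term $\rho_i$ in (2.4) is needed even for empirical error minimizers.

**Proposition 6.2.** *Let $1\le k\le l$. For every fusion rule there is an instance with $|\mathcal F_1|\le4^k$, $\mathcal F_2=\{\frac12\}$ and empirical error minimizers such that $I(\hat g)\ge\min_iI(y_i)+k/(384l)$ with probability at least $1/3$.*

**Proof:** Let $X$ consist of a cell and an independent fair bit $T=f(X)$. There is one cell of mass $\beta=k/(12l)$, there are $2k$ small cells of mass $1/(12l)$, and one further cell holds the remaining mass. Let $h$ equal $T$ on the first cell and $\frac12$ elsewhere.

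In the first instance, $\mathcal F_1=\{h\}$. In the second, $\mathcal F_1$ consists of all modifications of $h$ that equal $1-T$ on exactly $k$ small cells. By Markov's inequality, the sample meets at most $k$ small cells with probability at least $\frac56$. On that event every minimizer agrees with $h$ on the sample, so the rule sees the same data in both instances.

Let $r=\hat g(1,\frac12)$. In the first instance, $I(\hat g)-I(y_1)\ge\beta(1-r)^2/2$. In the second, $T$ is independent of $\hat f_1(X)$ for each member of $\mathcal F_1$, so $I(\hat g)-I(y_2)\ge\beta(r-\frac12)^2$. In the first instance, one of the events $r\le\frac34$ and $r>\frac34$ has probability at least $\frac12$. Choosing the first or second instance accordingly gives excess error at least $\beta/32$ with probability at least $\frac12-\frac16$. $\square$

## 7 Conclusions

When estimators and fuser share a sample, a small fuser class does not prevent overfitting. Each fuser must also be estimable from an inexpensive random subset of its inputs. The query cost measures this property. It yields a guarantee against the best fuser in any class, and it is necessary up to a logarithm in the information model. For linear fusers the resulting rates are optimal up to constants.

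Some questions remain open. Theorem 3.1 uses jointly randomized estimators and one fixed reference estimator. We do not know whether it holds for deterministic estimators from finite classes. Its logarithmic gap remains for general nonlinear fusers. The estimators in Theorem 5.1(ii) are deterministic but need not minimize empirical error, and under that further restriction we have proved only the lower bound of Proposition 6.2.

## Appendix

We use the notation in the proof of Theorem 2.1.

**Lemma A.1.** *In either model, fixed functions $u_1,u_2,u_3$ into $\mathbb J$ satisfy*
$$E\,e^{l\Phi(u_1,u_2,u_3)/36}\le e^{\,l\sum_\nu\kappa(u_\nu)}.$$

**Proof:** Put $v=(b-c)^2$ and $\omega=\varphi+v/4=z-v/4$. We have
$$z=(b-c)\Big(a+\frac{b+c}2-2t\Big),\qquad \omega=(b-c)\Big(a+\frac{b+3c}4-2t\Big).$$
Hence $z^2\le9v$, $\omega^2\le9v$ and $|z|\le6$.

*Information model.* First fix the estimators. Since $e^x\le1+x+x^2$ for $|x|\le1$,
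$$Pe^{-z/18}\le1-\frac{Pz}{18}+\frac{Pv}{36}\le e^{-P\varphi/18}.$$
Let $A=\bigcup_\nu A_{u_\nu}$. The quantity $\Phi$ depends only on $(\mathcal X,\hat f_A)$, and the last display shows that $e^{l\Phi/18}$ has mean at most $1$ under $P^l\otimes\pi_A$. By Cauchy–Schwarz, its true mean at half the exponent satisfies $Ee^{l\Phi/36}\le e^{l\rho(A)/2}$. This suffices, because $\rho(A)\le\sum_\nu\kappa(u_\nu)$.

*Cover model.* Bound $\Phi$ by its supremum over triples $h\in\prod_\nu(u_\nu\circ\mathcal F)$. Introduce an independent second sample, denoted by primes, and independent uniform signs $\sigma_j$. Jensen's inequality and the exchangeability of each pair $(X_j,X_j')$ give
$$Ee^{l\Phi/36}\le E\sup_h\exp\Big\{\frac1{36}\sum_j(\varphi'_j-z_j)\Big\}=E\sup_h\exp\Big\{\frac1{36}\sum_j\Big[\sigma_j(\omega'_j-\omega_j)-\frac{v_j+v'_j}4\Big]\Big\}.$$
Condition on the two samples. For fixed $h$, the last exponential has mean at most $1$ over the signs, because
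$$\cosh\frac{\omega_j'-\omega_j}{36}\le\exp\frac{(\omega_j'-\omega_j)^2}{2\cdot36^2}\le\exp\frac{v_j+v_j'}{144}.$$

Now take an $\eta_\nu$-cover of each $u_\nu\circ\mathcal F$ under the uniform distribution on the $2l$ points. For any signs, the sum consists of one term $\varphi$ or $-z$ at each of these points. Each term is $5$-Lipschitz in each of $a,b,c$. Passing to the cover centers thus changes the sum by at most $10\,l\sum_\nu\eta_\nu$. Therefore
$$Ee^{l\Phi/36}\le\prod_\nu\mathcal N(\eta_\nu,u_\nu\circ\mathcal F)\,e^{l\eta_\nu/3}.$$
Take the infimum over the $\eta_\nu$. $\square$

**Lemma A.2.** *Let $\hat h$ minimize empirical square error, and $h^*$ expected square error, over a class $\mathcal H$ of $[0,1]$-valued functions. The expected error of $\hat h$ exceeds that of $h^*$ by more than $3\epsilon/16$ with probability at most $\mathcal N(\epsilon/64,\mathcal H)e^{-l\epsilon^2/512}$.*

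**Proof:** The excess is at most $\Psi=\sup_h(P-P_l)[(h-f)^2-(h^*-f)^2]$. The bracket lies in $[-1,1]$ and is $2$-Lipschitz in $h$. Symmetrizing and covering as above gives
$$Ee^{sl\Psi}\le\mathcal N(\eta,\mathcal H)\,e^{4sl\eta+2s^2l}\qquad(s>0).$$
Apply Markov's inequality with $\eta=\epsilon/64$ and $s=\epsilon/32$. $\square$

**Lemma A.3.** *Let $\mu^+$ and $\mu^-$ be positive distributions on a finite set, and let $L=\mu^+/\mu^-$. Draw $K$ independent points from $\mu^-$, and select one with probability proportional to $L$. The law of the selected point is within $(1+\chi^2(\mu^+\|\mu^-))/K$ of $\mu^+$ in total variation.*

**Proof:** Call the points $\xi_1,\dots,\xi_K$. By Jensen's inequality, the probability of selecting the value $v$ is
$$\mu^+(v)\,E\frac K{L(v)+\sum_{j\ge2}L(\xi_j)}\ge\mu^+(v)\frac K{L(v)+K-1}\ge\mu^+(v)\Big(1-\frac{L(v)}K\Big).$$
Sum the deficits over $v$, using $\sum_v\mu^+(v)L(v)=1+\chi^2(\mu^+\|\mu^-)$. $\square$
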